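# On absolute value equations associated with reducible H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the absolute value equation $Ax-|x|=b$ when all $a_{ii}>1$ and $\langle A\rangle-I$ is an M-matrix that may be both singular and reducible ($\langle A\rangle$ is the comparison matrix). Let $\nu$ be the algebraic multiplicity of 1 as an eigenvalue of $A$. For irreducible $A$, it is known that $\nu\le 1$ and that solvability is decided by at most one linear inequality. Without irreducibility, we show that solvability is decidable in polynomial time for $\nu\le1$ and is NP-complete for $\nu=2$. If $A$ is signature similar to $\langle A\rangle$, it is decidable in polynomial time for $\nu\le3$ and is NP-complete for $\nu=4$. In both hard cases, and for every fixed $\varepsilon\in(0,1)$, it is NP-hard to reach relative residual $1-\varepsilon$ in the 2-norm for a solvable equation, although $x=0$ has relative residual 1. Whether there is exactly one solution is decidable in polynomial time for all $\nu$.

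*Keywords:* Absolute value equation, Reducible H-matrix, Existence and uniqueness, NP-completeness, Relative residual

*2020 MSC:* 65H10, 68Q17, 90C33

## 1. Introduction

The subject of this paper is the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with data $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Deciding its solvability is NP-hard in general [13]. Suppose, however, that all $a_{ii}>1$ and that $\langle A\rangle-I$ is an M-matrix. If this M-matrix is nonsingular, there is always exactly one solution (see [9]). The case where $A-I$ is itself an irreducible singular M-matrix is treated in [7, 17]. Guo [8] extended that theory to arbitrary signs of the off-diagonal entries. His results show that, for irreducible $A$, the vectors $b$ for which (1) is solvable fill either $\mathbb R^n$ or an explicit half-space. He also proved that a solution with a negative component is unique, and that the generalized Gauss–Seidel iteration (GGS) of [3] converges to it from every starting vector.

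The singular reducible case remains, and one might expect to handle it one irreducible block at a time. We determine how many singular blocks an efficient method can allow, assuming P $\ne$ NP. The answer is one for arbitrary sign patterns. It is three when $A=\Delta\langle A\rangle\Delta$ for a signature matrix $\Delta$, which is the sign pattern found to be numerically difficult in [8]. With one more singular block, no polynomial-time method can guarantee, on solvable equations, to reduce the residual of $x=0$ by any fixed percentage. There is no such limit when $A=\langle A\rangle$. In that case (1) is equivalent to a linear complementarity problem (LCP) with the Z-matrix $I-2(A+I)^{-1}$, and the algorithm in [2] applies.

The closest earlier lower bound we know is the NP-completeness of the LCP with a $P_0$-matrix, due to Kojima, Megiddo, Noma and Yoshise [11]. Their reduction uses a triangular matrix with zero diagonal. It corresponds to an AVE with a unit triangular matrix, so all $n$ diagonal blocks of $A-I$ are singular. Our contributions are the exact thresholds for the number of singular blocks and the optimal bound on the residual. The constructions borrow the use of cut functions from Froese, Grillo and Skutella [4], the encoding of many digits in one real number from Siegelmann and Sontag [16], and the doubling of unknowns from Gremban [6].

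## 2. Preliminaries

Inequalities and absolute values for vectors and matrices are entrywise, and $\|\cdot\|$ is the Euclidean norm. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. Matrices of order one count as irreducible. Complexity statements refer to rational data written in binary. To *solve* (1) means to find a solution or to establish that none exists.

A Z-matrix is a real square matrix with no positive off-diagonal entry. An M-matrix is a matrix $sI-B$ with $B\ge0$ and $s\ge\rho(B)$, where $\rho$ is the spectral radius. The nonsingular M-matrices are the Z-matrices with a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. If $\langle A\rangle$ is a nonsingular M-matrix, then $A$ is nonsingular (see [1]).

As in [8], $M_s$ denotes the set of irreducible singular M-matrices. We put

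$$\mathcal H=\{A \mid a_{ii}>1 \text{ for all } i,\ \langle A\rangle-I \text{ is an M-matrix}\},$$

and let $\mathcal H_\Delta$ consist of those $A\in\mathcal H$ with $A=\Delta\langle A\rangle\Delta$ for some signature matrix $\Delta$. The algebraic multiplicity of 1 as an eigenvalue of $A$ is denoted by $\nu(A)$.

**Lemma 1.** [1, Chapter 6] *Let $B$ be an irreducible M-matrix. There are $u,v>0$ with $Bu\ge0$ and $B^Tv\ge0$. If $B$ is singular, then $Bu=B^Tv=0$ and zero is a simple eigenvalue. For a diagonal matrix $D\ge0$, the matrix $B+D$ is a nonsingular M-matrix unless $B$ is singular and $D=0$.*

The next lemma summarizes [8, Lemma 11 and Theorems 7, 9, 12, 14] together with the nonsingular case [9].

**Lemma 2.** *Let $G\in\mathcal H$ be irreducible, let $u,v$ be as in Lemma 1 for $\langle G\rangle-I$, and consider $Gz-|z|=c$.*

1. *If $G-I$ is nonsingular, there is exactly one solution for every $c$.*
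2. *If $G-I$ is singular, then $G=\Delta\langle G\rangle\Delta$ for a signature matrix $\Delta$, and a solution with a negative component is the only solution. Hence a solution set with more than one point equals $\{z\ge0\mid (G-I)z=c\}$, a segment or a ray parallel to $\Delta u$.*
3. *If $G-I\in M_s$, there is a solution if and only if $v^Tc\le0$, and exactly one if and only if $v^Tc<0$. If $G-I\notin M_s$, there is a solution for every $c$.*

After a symmetric permutation, $A$ is block lower triangular with irreducible diagonal blocks $A_{11},\dots,A_{mm}$. We have $A\in\mathcal H$ if and only if all $A_{kk}\in\mathcal H$. With $x$ and $b$ partitioned accordingly, (1) becomes

$$A_{kk}x_k-|x_k|=c_k,\qquad c_k=b_k-\sum_{j<k}A_{kj}x_j,\qquad k=1,\dots,m. \tag{2}$$

We call block $k$ *singular* if $A_{kk}-I$ is singular, and *critical* if $A_{kk}-I\in M_s$. For $A\in\mathcal H$, Lemmas 1 and 2 show that $\nu(A)$ is the number of singular blocks.

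**Lemma 3.** [12] *Convex quadratic programs with rational data can be solved exactly in polynomial time.*

**Lemma 4.** *From $A$ and $b$ one can compute in polynomial time a positive integer $R$ with the following property. If (1) is solvable, it has a solution whose components are fractions with numerators and denominators at most $R$ in absolute value. In particular, solvability is in NP.*

*Proof.* Take a vertex of a nonempty polyhedron $\{x\mid (A-S)x=b,\ Sx\ge0\}$, where $S$ is a signature matrix, and apply Cramer's rule (see [15, Chapter 10]). □

For a symmetric $N\times N$ matrix $W=[w_{ij}]$, the weight of the cut $U\subseteq\{1,\dots,N\}$ is $w(U)=\sum_{i\in U,\,j\notin U}w_{ij}$. For real numbers $y_1,\dots,y_N$ we have

$$g(y):=\sum_{i,j}w_{ij}|y_i-y_j|=2\int_{-\infty}^{\infty}w(\{i\mid y_i>\theta\})\,d\theta. \tag{3}$$

So $g\le0$ everywhere if no cut has positive weight. The following is a version of [4, Proposition 17]. We include a proof to obtain small weights.

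**Lemma 5.** *It is NP-hard to decide whether some cut has positive weight, even if $W$ is an integer matrix with zero diagonal, no zero row, and $|w_{ij}|\le N^2$.*

*Proof.* It is NP-hard to decide whether a simple graph has a cut with at least $K$ edges [5]. We may assume that all degrees $d_i$ are positive and that $1\le K\le\sum_i d_i$. Give each edge weight 1. Add two vertices $\alpha,\beta$, with $w_{i\alpha}=w_{i\beta}=-d_i$ and $w_{\alpha\beta}=\sum_i d_i-K+1$.

A cut that separates $\alpha$ from $\beta$ and contains $\ell$ original edges has weight $\ell-K+1$. For any other cut, let $U$ be the side containing neither $\alpha$ nor $\beta$. Its weight is at most $\sum_{i\in U}(d_i-2d_i)\le0$. □

## 3. AVEs associated with reducible H-matrices

We begin with the lower bound for two singular blocks. In the construction, the first block supplies one free parameter and the second imposes one inequality. The scalar equations between them read a cut from the ternary digits of the parameter and evaluate its weight.

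**Theorem 6.** *Fix a rational $\varepsilon\in(0,1)$. For integer data with $A\in\mathcal H$, $\nu(A)=2$ and $b\neq0$, it is NP-hard to distinguish between the following cases.*

1. *The AVE (1) has a solution.*
2. *$\|Ax-|x|-b\|>(1-\varepsilon)\|b\|$ for every $x\in\mathbb R^n$.*

*This holds even for entries bounded by a polynomial in $n$ and $1/\varepsilon$. In particular, solvability is NP-complete for $A\in\mathcal H$ with $\nu(A)=2$.*

*Proof.* Let $W$ be as in Lemma 5, let $\gamma$ be its Frobenius norm, and set $L=\lceil(23N+2\gamma^2)/\varepsilon\rceil$. Define two increasing bijections of $\mathbb R$ by

$$f(\xi)=2\xi-|\xi|,\qquad h(\xi)=(L+1)\xi-|\xi|.$$

Then $f(\xi)=\xi$ for $\xi\ge0$ and $f(\xi)=3\xi$ for $\xi\le0$. The function $h^{-1}$ has Lipschitz constant $1/L$. With $\Lambda=L^2(L+2)$, it satisfies

$$h^{-1}(\Lambda\xi)+h^{-1}(-\Lambda\xi)=\Lambda|\xi|\Big(\frac1L-\frac1{L+2}\Big)=2L|\xi|. \tag{4}$$

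Consider the following equations in scalar unknowns:

$$f(t_0)=t_1,\qquad f(t_1)=t_0, \tag{5}$$

$$\begin{aligned} f(p_k)&=3t_k-3, & f(q_k)&=3t_k-6,\\ f(y_k)&=p_k-q_k-1,\quad & f(t_{k+1})&=3t_k-3y_k, \end{aligned} \tag{6}$$

$$h(z_{ij})=\Lambda(y_i-y_j), \tag{7}$$

$$f(s_1)=s_2-Z+L,\qquad f(s_2)=s_1-Z+L. \tag{8}$$

In (6), $k=1,\dots,N$, and the equation for $t_{N+1}$ is omitted. In (7), $(i,j)$ runs over the ordered pairs with $w_{ij}\ne0$. In (8), $Z$ abbreviates $\sum w_{ij}z_{ij}$.

Move all unknowns to the left and order them as their equations appear. This gives an AVE with integer data of the stated size and with $\|b\|^2=46N+2L^2$. Its matrix is block lower triangular. The first and last diagonal blocks are $\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$, and the others are the scalars $2$ and $L+1$. Thus $A\in\mathcal H$ and $\nu(A)=2$.

Suppose first that some cut has positive weight. For every $\tau\ge0$, the choice $t_0=t_1=\tau$ satisfies (5). Equations (6) and (7) then determine their unknowns as continuous functions of $\tau$. By (4), $z_{ij}+z_{ji}=2L|y_i-y_j|$, so $Z=Lg(y)$.

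Every $y\in\{0,2\}^N$ is obtained for some $\tau\geq0$. To see this, put $t_k=\sum_{j=k}^N3^{k-j}y_j$ and $\tau=t_1$. Then $y_k\le t_k<y_k+1$ and $t_{k+1}=3t_k-3y_k\ge0$. If $y_k=0$, the first two equations in (6) give $p_k=t_k-1$ and $q_k=t_k-2$. If $y_k=2$, they give $p_k=3t_k-3$ and $q_k=3t_k-6$. In either case all of (6) holds.

For $y=0$ we get $Z=0$. When $y$ is twice the indicator vector of a cut $U$ of positive weight, we get $Z=4Lw(U)\ge4L$. By continuity, $Z=L$ for some $\tau\geq0$. Hence the AVE has a solution with $s_1=s_2=0$.

Now suppose that no cut has positive weight. Let $x$ be arbitrary and put $r=Ax-|x|-b$. Let $r_z$ be the part of $r$ belonging to (7), and let $\rho_1,\rho_2$ be the components belonging to (8). Each $z_{ij}$ differs from $h^{-1}(\Lambda(y_i-y_j))$ by at most $1/L$ times the absolute value of its residual. So (3), (4) and the Cauchy–Schwarz inequality give

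$$Z\le Lg(y)+\frac{\gamma}{L}\|r_z\|\le\frac{\gamma}{L}\|r_z\|.$$

Since $f(\xi)\le\xi$ for all $\xi$, we also have $\rho_1+\rho_2\le2Z-2L$. Therefore

$$2L\le-\rho_1-\rho_2+\frac{2\gamma}{L}\|r_z\|\le\sqrt{2+4\gamma^2/L^2}\;\|r\|.$$

By the choice of $L$,

$$\frac{\|r\|^2}{\|b\|^2}\ge\frac{1}{(1+2\gamma^2/L^2)(1+23N/L^2)}\ge\frac1{(1+\varepsilon)^2}>(1-\varepsilon)^2. \tag{9}$$

Lemmas 4 and 5 complete the proof. □

Thus, unless P = NP, no polynomial-time method reaches relative residual $1-\varepsilon$ on all solvable equations of this class. The bound is optimal, since $x=0$ has relative residual 1. The matrices above also satisfy $\rho(|A^{-1}|)=1$, whereas (1) can be solved in polynomial time when $\rho(|A^{-1}|)<1$ [19].

One could try to extend [8] in another direction, by keeping irreducibility and slightly relaxing the M-matrix condition. This meets the same obstacle.

**Corollary 7.** *Fix rational numbers $\varepsilon,\eta\in(0,1)$. It is NP-hard to distinguish the two cases in Theorem 6 for irreducible rational matrices $A$ such that all $a_{ii}>1$ and $\langle A\rangle-(1-\eta)I$ is a nonsingular M-matrix.*

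*Proof.* For the matrix just constructed, $B=\langle A\rangle-(1-\eta)I$ is a nonsingular M-matrix. Put $\delta=1/(1+(B^{-1})_{n1})$ and replace the zero entry $a_{1n}$ by $-\delta$. With $e_i$ denoting the $i$th unit vector, the Sherman–Morrison formula gives $(B-\delta e_1e_n^T)^{-1}\ge0$. So the M-matrix condition holds.

Since $W$ has no zero row, every unknown lies on a chain of dependencies from $t_0$ to $s_2$. Now $t_0$ also depends on $s_2$, so the new matrix is irreducible. A solution with $s_2=0$ remains a solution, and the proof of (9) did not use the first equation. □

We next restrict the sign pattern. For $A\in\mathcal H_\Delta$, four singular blocks give the same lower bound.

**Theorem 8.** *Theorem 6 remains true with "$A\in\mathcal H$, $\nu(A)=2$" replaced by "$A\in\mathcal H_\Delta$, $\nu(A)=4$".*

*Proof.* Take $W$ as in Lemma 5 and reset its diagonal entries to $w_{jj}=-\sum_{i\ne j}|w_{ij}|$. This changes neither the cut weights nor $g$. Define $\gamma$, $L$, $\Lambda$ and $h$ as before, using the new $W$.

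We use two copies of the unknowns, one of them primed, and now include the $z_{jj}$. In (5)–(8), every unknown that has a negative coefficient on a right-hand side is taken from the other copy. The equations that change are

$$f(y_k)=p_k-q_k'-1,\qquad f(t_{k+1})=3t_k-3y_k',\qquad h(z_{ij})=\Lambda(y_i-y_j'),$$

and (8), where now

$$Z=\sum_{w_{ij}<0}w_{ij}z_{ij}+\sum_{w_{ij}>0}w_{ij}z_{ij}'.$$

We add a second set of equations by exchanging primed and unprimed unknowns throughout, and write $Z'$ for the counterpart of $Z$.

The resulting matrix has the form $A=\left[\begin{smallmatrix}P&Q\\Q&P\end{smallmatrix}\right]$, where $P$ is a Z-matrix with positive diagonal and $Q\ge0$. Hence $A=\Delta\langle A\rangle\Delta$ with $\Delta=\operatorname{diag}(I,-I)$. Interleaving the two copies makes $A$ block lower triangular, with four blocks $\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$ and scalar blocks $2$ and $L+1$. Thus $A\in\mathcal H_\Delta$ and $\nu(A)=4$. Also $\|b\|^2=2(46N+2L^2)$.

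If some cut has positive weight, take both copies equal to the solution in the proof of Theorem 6, with $z_{jj}=z_{jj}'=0$. This solves the new AVE.

Suppose that no cut has positive weight. For $i\ne j$ we have

$$w_{ij}|y_i-y_j'|\le w_{ij}|y_i-y_j|+|w_{ij}|\,|y_j-y_j'|.$$

Summing, and using the choice of $w_{jj}$, gives

$$\sum_{i,j}w_{ij}|y_i-y_j'|\le g(y)\le0$$

for all $y$ and $y'$. Let $r$ be the residual of an arbitrary vector, and let $r_z$ be its part in the equations for all $z_{ij}$ and $z_{ij}'$. The right-hand sides for $z_{ij}$ and $z_{ji}'$ are negatives of each other. By (4),

$$Z+Z'=\sum w_{ij}(z_{ij}+z_{ji}')\le2L\sum_{i,j}w_{ij}|y_i-y_j'|+\frac{\sqrt2\,\gamma}{L}\|r_z\|\le\frac{\sqrt2\,\gamma}{L}\|r_z\|.$$

The four residuals of the equations for $s_1,s_2,s_1',s_2'$ have sum at most $2(Z+Z')-4L$. The Cauchy–Schwarz inequality now gives $4L\le\sqrt{4+8\gamma^2/L^2}\,\|r\|$, and (9) follows again. □

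Both theorems extend to every larger value of $\nu$, by appending uncoupled copies of (5). We now show that the values 2 and 4 cannot be lowered unless P = NP.

By *forward substitution* we mean solving (2) for $k=1,\dots,m$ in turn. We take an endpoint whenever the solution set is a segment or a ray, and stop if it is empty.

**Lemma 9.** *The solution set in Lemma 2 can be computed in polynomial time. Forward substitution runs in polynomial time for $A\in\mathcal H$.*

*Proof.* Let $B=\langle G\rangle-I$. Rational vectors $u,v$ as in Lemma 1 are found by Gaussian elimination. Let $D$ be the positive diagonal matrix with $Du=v$. The symmetric Z-matrix $DB+B^TD$ maps $u$ to $DBu+B^Tv\ge0$, so it is positive semidefinite. Hence

$$z^TD(G-I)z\ge|z|^TDB|z|\ge0\quad\text{for all } z.$$

Put $a=(G-I)z-c$, so that $Gz-|z|-c=\min(a,a+2z)$. The solutions are exactly the points of the polyhedron $\{z\mid a\ge0,\ a+2z\ge0\}$ at which

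$$a^TD(a+2z)=a^TDa+2z^TD(G-I)z-2z^TDc$$

vanishes. This is a convex quadratic function of $z$, nonnegative on the polyhedron. Lemma 3 therefore finds a solution or shows that there is none. Lemma 2 then gives the whole solution set.

It remains to bound the size of the numbers in forward substitution. In a singular block, a positive solution can be moved in both directions along the null vector. So the chosen solution has a nonpositive component. Let $S$ be the diagonal matrix of the signs ($1$, $0$ or $-1$) of the components computed so far. Each $A_{kk}-S_{kk}$ is nonsingular: if $S_{kk}\ne I$, apply Lemma 1 to its comparison matrix, and if $S_{kk}=I$, the block is not singular. The computed components thus solve a nonsingular linear system formed from $S$ and the original entries of $A$ and $b$. Their size is polynomially bounded. □

We say that block $k$ *depends on* block $j$ if there is a chain $k=k_0>k_1>\dots>k_\ell=j$ with $\ell\geq1$ and all $A_{k_{i-1}k_i}\ne0$. In Theorem 6 there is just one pair in which a critical block depends on a singular block. Without such a pair, the AVE is easy.

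**Theorem 10.** *Let $A\in\mathcal H$. If no critical block depends on a singular block, and in particular if $\nu(A)\le1$, then (1) can be solved in polynomial time.*

*Proof.* By Lemma 2, forward substitution can fail only at a critical block $k$. All blocks on which it depends are nonsingular, so their equations determine $c_k$ uniquely. Failure therefore means that (1) has no solution. □

For $A\in\mathcal H_\Delta$ we can go further, because a failure tells us in which direction to change an earlier choice.

**Theorem 11.** *If $A\in\mathcal H_\Delta$ and $\nu(A)\le3$, then (1) can be solved in polynomial time.*

*Proof.* By appending uncoupled copies of (5), we may assume that there are exactly three singular blocks $k_1<k_2<k_3$. A suitable $\Delta$ is found by propagating signs along the nonzero entries of $A$. Let $\Delta_k$ be its $k$th diagonal block. In terms of $y=\Delta x$, (2) becomes

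$$F_k(y_k):=\langle A_{kk}\rangle y_k-\Delta_k|y_k|=d_k,\qquad d_k=\Delta_kb_k+\sum_{j<k}|A_{kj}|y_j.$$

We first note that

$$F_k(z)\le F_k(z')\ \text{ and }\ F_k(z)\ne F_k(z')\quad\Longrightarrow\quad z\le z'. \tag{10}$$

Indeed, $F_k(z')-F_k(z)=(\langle A_{kk}\rangle-S)(z'-z)$ for a diagonal $S$ with $|S|\le I$. By Lemma 1, $\langle A_{kk}\rangle-S$ has either a nonnegative inverse or a positive left null vector. The second alternative is impossible, since its range contains a nonzero nonnegative vector. This proves (10).

If block $k$ is critical, irreducibility gives $\Delta_k=\sigma_kI$ with $\sigma_k=\pm1$. Its equation is then solvable if and only if $\sigma_kv_k^Td_k\le0$, where $v_k>0$ is a left null vector of $A_{kk}-I$. For the other blocks put $\sigma_k=1$.

The blocks before $k_1$ have unique solutions. If block $k_1$ then has no solution, we stop. Otherwise its solution set, in the variables $y$, is a point, or a segment or ray parallel to a positive vector. It is therefore parametrized increasingly by its first component $\tau$, which ranges over a closed interval $J$.

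Let $R$ be as in Lemma 4. To *test* a number $\tau\in J$, continue the substitution from the corresponding $y_{k_1}$, with one modification. If block $k_2$ has solutions with all components in $[-R,R]$, choose among them the one for which $\sigma_{k_3}y_{k_2}$ is least. This choice exists because these solutions form a compact, totally ordered set. The test either produces a solution of (1) or fails at a critical block $k\in\{k_2,k_3\}$. It takes polynomial time by Lemma 9, since it involves at most two singular blocks and three runs of nonsingular blocks.

Suppose that (1) is solvable. Fix a solution $x^*$ as in Lemma 4, and let $y^*$, $d_j^*$ and $\tau^*$ be the associated quantities. We claim that

$$\text{if the test of } \tau \text{ fails at block } k, \text{ then } \sigma_k\tau^*<\sigma_k\tau. \tag{11}$$

Let $\sigma_k=1$ and assume, to the contrary, that $\tau\le\tau^*$. We show by induction that $y_j\le y_j^*$ for all $j<k$. This is clear for $j\le k_1$. For $k_1<j<k$, the induction hypothesis gives $d_j\le d_j^*$. If $d_j\ne d_j^*$, we apply (10). If $d_j=d_j^*$ and block $j$ is nonsingular, then $y_j=y_j^*$. In the remaining case $j=k_2$ and $k=k_3$, and $y_j\le y_j^*$ by the choice made in the test. It follows that $v_k^Td_k\le v_k^Td_k^*\le0$, so block $k$ is solvable, a contradiction. For $\sigma_k=-1$, reverse the inequalities. This proves (11).

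Now apply bisection to $J\cap[-R,R]$, using (11) to discard half of the interval after each failed test. After $O(1+\log R)$ tests, we have either a solution or an interval of length less than $1/R^2$. Such an interval contains at most one fraction with denominator at most $R$, and continued fractions find it in polynomial time [15, Chapter 6]. We test this fraction. If (1) is solvable, the fraction is $\tau^*$, and the test succeeds by (11). So if the initial interval is empty, or there is no such fraction, or the last test fails, then (1) has no solution. □

For general AVEs, it is NP-hard even to decide whether a known solution is the only one [14]. In $\mathcal H$, the difficulty lies entirely in distinguishing no solutions from several. The next result is related to the fact that an isolated solution of an LCP with a $P_0$-matrix is its only solution [10].

**Theorem 12.** *Let $A\in\mathcal H$. Then (1) has exactly one solution if and only if every block equation met in forward substitution has exactly one solution. This property is therefore decidable in polynomial time, with no restriction on $\nu(A)$.*

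*Proof.* The "if" part is clear. Let $x^*$ be the only solution of (1), and let $c_j^*$ be the corresponding right-hand sides in (2). Suppose that one of these block equations has several solutions, and let $k$ be the last such block. By Lemma 2, it has other solutions arbitrarily close to $x_k^*$.

For $j>k$, the $j$th equation is solvable for all $c$ near $c_j^*$, because $v_j^Tc_j^*<0$ if the block is critical. We claim that its solutions tend to $x_j^*$ as $c\to c_j^*$. If not, there are $\delta>0$ and solutions $z^{(\ell)}$ for right-hand sides $c^{(\ell)}\to c_j^*$, all in one closed orthant $O$, with $\|z^{(\ell)}-x_j^*\|\ge\delta$. On $O$ we have $A_{jj}z-|z|=Tz$ for a matrix $T$. The polyhedral cone $TO$ is closed and so contains $c_j^*$. Uniqueness then gives $x_j^*\in O$. On the segment from $x_j^*$ to $z^{(\ell)}$, take the point at distance $\delta$ from $x_j^*$. These points lie in $O$, and their images under $T$ tend to $c_j^*$. Any limit point is a second solution for $c_j^*$, a contradiction.

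Hence the substitution can be completed from any solution of block $k$ close enough to $x_k^*$. This gives a second solution of (1), which is impossible. So all block equations with right-hand sides $c_j^*$ have unique solutions, and forward substitution meets exactly these equations. □

We close with an example that does not rely on any complexity assumption. For irreducible $A\in\mathcal H$, the solution set is convex by Lemma 2. For arbitrary $A$, it has at most $2^n$ connected components, since its intersection with each orthant is convex. Two singular blocks already come within a factor 32 of this bound. The example iterates a tent map, as in [18].

**Example 1.** Let $n=m+4$ with $m\ge1$, and take unknowns $t_0,t_1,p_1,\dots,p_m,s_1,s_2$. Define affine expressions in them by $\xi_1=t_1-1$ and $\xi_{k+1}=6p_k-4\xi_k-1$. Consider (5) together with

$$f(p_k)=\xi_k\quad(1\le k\le m),\qquad f(s_1)=s_2+\xi_{m+1},\qquad f(s_2)=s_1+\xi_{m+1}.$$

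This is an AVE with $A\in\mathcal H$ and $\nu(A)=2$. Equations (5) say that $t_0=t_1\ge0$. The equation $f(p_k)=\xi_k$ gives $3p_k-2\xi_k=|\xi_k|$, and hence $\xi_{k+1}=2|\xi_k|-1$. The last block is solvable exactly when $\xi_{m+1}\le0$, that is, when $|\xi_m|\le1/2$.

Under $\xi\mapsto2|\xi|-1$, the preimage of a closed interval in $(-1,1)$ consists of two disjoint closed intervals in $(-1,1)$. So the values of $t_1$ that occur in solutions form $2^{m-1}$ disjoint closed intervals, and the solution set has at least $2^{n-5}$ connected components.

A sweep of GGS solves the $i$th equation for the $i$th unknown, for $i=1,\dots,n$, using the latest values of the other unknowns. If the initial value of $t_1$ in Example 1 is $\tau\ge0$, then $t_1$ stays equal to $\tau$, and only $s_1$ and $s_2$ change after the first sweep. If $\tau$ is interior to one of the intervals, GGS converges by [8, Theorem 8] to a solution with negative components. If $\tau$ lies outside all of them, it cannot converge. Thus both conclusions of [8, Theorem 9] fail with two singular blocks, and convergence and divergence alternate $2^{n-5}$ times along one segment of starting vectors.

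We leave open which patterns of dependence among four or more singular blocks make the AVE hard in $\mathcal H_\Delta$.
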